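# On the Redundancy of Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Long showed that a vote made up mostly of irrelevant variables can be accurate when there are too few examples to find the relevant ones. Their analysis requires the irrelevant variables to be independent of one another. We ask what can be learned when the values of the irrelevant variables are arbitrary, provided that they are fixed independently of the labels and the relevant variables. With polynomially many variables, a suitably weighted vote recovers their error bound, up to constants and an additive term that vanishes faster than any power of the edge. We then determine the exponent of the sample complexity throughout the polynomial regime, using a polynomial-time algorithm and a matching lower bound for all algorithms. The exponent has infinitely many phases, in which the optimal algorithm uses statistics of degree 2, 4, 6, and so on.

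**Keywords:** Feature Selection, Dependent Variables, Sample Complexity, Learning Theory

## 1. Introduction

A classifier can afford many irrelevant variables if their votes cancel. Variables measured together often share a source of noise, however, and then their votes need not cancel. This paper determines how many examples are needed when such redundancy is unlimited.

We start from the source of Helmbold and Long (2012). There are $N$ boolean variables. Of these, $K$ are relevant and agree with the label with probability $1/2\pm\gamma$, and the rest are independent fair coins. Helmbold and Long proved that $O(1/\gamma^2)$ examples suffice for a majority vote to have error at most
$$(1+o(1))\exp(-\gamma^2K^2/N).$$
They also gave parameters for which this bound goes to zero while every algorithm using mostly relevant variables fails. They remarked that results of this kind require some restriction on redundancy, because a block of identical irrelevant variables can outvote the relevant ones.

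Their vote does require such a restriction, and deleting near-duplicates does not repair it. For a rough illustration, let all irrelevant variables lean slightly toward one hidden coin, so that each pair has correlation $\tau$. With $1/\gamma^2$ examples they shift the vote by about $N\tau$, while the relevant variables shift it by about $K\gamma$. If $\gamma K/N\ll\tau\ll\gamma$, the hidden coin decides the vote although no pair of variables looks correlated.

We show that *learning* requires no such restriction. Let the irrelevant values form an arbitrary table, fixed before the labels are drawn. If $N$ is polynomial in $1/\gamma$, then a weighted vote learned from $O(1/\gamma^2)$ examples has error at most
$$C\exp(-c\gamma^2K^2/N)+C\exp(-\gamma^{-c})\tag{1}$$
for every table (Corollary 2). The weight of a variable is an oscillating polynomial in its empirical edge. Because the labels are random, these weights are nearly uncorrelated even when the variables are correlated.

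Our main result, Theorem 12, gives the price of redundancy when examples are scarcer. Write
$$N/K=\gamma^{-r},\qquad \gamma^2K^2/N=\gamma^{-s}.$$
The number of examples needed is $\gamma^{-\alpha^*+o(1)}$, where
$$\boxed{\ \alpha^*=\inf_{d\in\{2,4,6,\dots\}}\ \max\left\{2-\frac{s}{d-1},\ \frac{2d+2r}{2d-1}\right\}.\ }\tag{2}$$
Above this exponent a polynomial-time algorithm has error tending to $0$. Below it, every algorithm has worst-case error at least $1/2-o(1)$. For comparison, the exponent for independent irrelevant variables is $2-s$, truncated to $[0,2]$.

Formula (2) has three consequences.

- We have $\alpha^*<2$ exactly when $s>0$. Thus redundancy does not shrink the region in which polynomially fewer than $1/\gamma^2$ examples suffice.
- Inside that region, redundancy leaves the exponent unchanged exactly when $2r+3s\le2$.
- We always have $\alpha^*>1$, however many variables are relevant.

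For example, let $K=\gamma^{-6}$ and $N=\gamma^{-7}$. One example suffices if the irrelevant variables are independent. If they are arbitrary, the sample complexity is $\gamma^{-7/5+o(1)}$, and it is attained with degree $d=6$.

**Relationship to Previous Work.** Classification with rare, weak and independent variables has been studied by Donoho and Jin (2008), Fan and Fan (2008) and Ingster et al. (2009), and for several classes by Moryoussef and Kipnis (2026). The treatments of dependence that we know restrict its form. Bickel and Levina (2004) bound the condition number of the covariance, and Fan et al. (2013) assume a sparse precision matrix. Helmbold and Long (2012, Section 6.1) analyze a fixed vote under a dependency graph of bounded degree, and the exponent in their error bound deteriorates with the degree. We keep the relevant variables conditionally independent and place no restriction on the dependence among the others.

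If variables are regarded as data points, our problem resembles list-decodable mean estimation, where most points are arbitrary (Charikar et al., 2017). Higher moments and moment matching are both used there (Diakonikolas et al., 2018). Those guarantees locate a mean only to within a Euclidean distance of at least a constant. They are uninformative here, since the mean of interest has length $2\gamma\sqrt m\le1$ for sample size $m$. We get below this scale because the irrelevant values do not depend on the labels.

Several ingredients are borrowed. Valiant (2015) uses tensor powers to shrink correlations, and Błasiok et al. (2024) use entrywise products of rows against a semirandom adversary. Our second algorithm applies the rule of Widrow and Hoff (1960) to the variables in order to keep a running sum short, in the spirit of the self-balancing walk of Alweiss et al. (2021).

Section 2 collects some inequalities, and Section 3 defines the model and proves (1). Sections 4 and 5 prove the two halves of (2). Section 6 considers identically distributed examples and unequal edges. For identically distributed examples our upper bounds still hold, but our lower bound matches them only in part of the parameter range.

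## 2. Tail bounds and other tools

We write $x^S=\prod_{t\in S}x(t)$, $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Densities on $\{\pm1\}^\ell$ are relative to the uniform distribution. The positive constants $c$ and $C$ may change from line to line and depend only on the degree under discussion.

- **Bernstein's inequality.** If the $V_i$ are independent, $|V_i|\le B$ and $\sum_i\mathbb EV_i^2\le v$, then
$$\mathbb P\Big[\Big|\sum_i(V_i-\mathbb EV_i)\Big|\ge t\Big]\le2\exp\big(-c\min\{t^2/v,\ t/B\}\big).\tag{3}$$

- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $p$ of degree at most $d$ in independent uniform signs satisfies
$$\|p\|_8\le7^{d/2}\|p\|_2.\tag{4}$$

- **Tails of polynomials.** Let $A$ be a symmetric tensor of order $k\ge2$ that vanishes whenever two indices coincide. Suppose that $|A|\le a$, and that every flattening of $A$ into a matrix, with at least one index on each side, has norm at most $b$. For a uniform sign vector $y$,
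$$\mathbb P\big[|\langle A,y^{\otimes k}\rangle|\ge t\big]\le C\exp\big(-c\min\{t^2/a^2,\ (t/b)^{2/k}\}\big).\tag{5}$$
This follows from Theorem 1.4 of Adamczak and Wolff (2015), which extends Latała (2006). Each of their partition norms with two or more blocks is at most $b$.

- **Change of measure.** Let $\xi$ consist of at most $m+1$ independent signs with means $\pm\theta$, where $\theta^2m\le1$. Its density has $L^2$ norm at most $(1+\theta^2)^{(m+1)/2}\le e$. So for a uniform vector $U$,
$$\mathbb Ef(\xi)\le e\,\|f(U)\|_2.\tag{6}$$

- **Products of contractions** (compare Sen, 2012, and see Appendix A.1). If $0\preceq P_i\preceq I$, then
$$|a-(I-P_\ell)\cdots(I-P_1)a|^2\le\sum_i\langle a,P_ia\rangle.\tag{7}$$

- **Hiding a few draws** (see Appendix A.2). Shuffle $t$ independent draws from a density of $L^2$ norm at most $e$ together with $\ell$ independent uniform draws. The total variation distance from $t+\ell$ uniform draws is at most
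$$Ct/\sqrt\ell.\tag{8}$$

## 3. The accuracy of a vote containing redundant variables

Labels and variables take values in $\{\pm1\}$. Put $\theta=2\gamma$, $\rho=K/N$ and $n=m+1$. The data form a matrix with one row for each of $n$ examples and one column $x_i$ for each variable. It is generated as follows.

- The set of relevant variables, a sign for each of them, and an $n\times(N-K)$ *table* of irrelevant values are fixed arbitrarily.
- The label vector $y\in\{\pm1\}^n$ is uniformly random.
- A relevant column is $x_i=\pm\,y\circ\xi_i$, with its fixed sign. Here $\circ$ is the entrywise product, and all entries of the $\xi_i$ are independent signs with mean $\theta$.
- An independent uniform index $j\in[n]$ marks the test example.

The algorithm sees the matrix, $j$, and the other $m$ labels. Its *error* is the probability that it mispredicts $y(j)$, which is the leave-one-out criterion of Haussler et al. (1994). A bound for every table also covers i.i.d. examples whose irrelevant part has any joint distribution independent of the label and the relevant part. To see this, insert the test example at a random position and condition on the table.

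For odd $k$, define a vote $\mathcal V_k$ as follows. Let $\hat x_i$ be the training part of $x_i$ divided by $\sqrt m$. Discard variable $i$ if $|\langle\hat x_i,\hat x_l\rangle|>m^{-1/4}$ for some $l\ne i$. Give each remaining variable the weight
$$w_i=m^{-k/2}\sum_{|S|=k,\ j\notin S}(x_i\circ y)^S,$$
and predict the sign of $\sum_iw_ix_i(j)$. The weight is a Krawtchouk polynomial in the number of training examples on which variable $i$ agrees with the label. It does not involve $K$ or $\gamma$.

**Theorem 1.** *Suppose that $\theta^2m\le1$ and $N\le m^{k/8}$, and let $\Gamma=K^2\theta^{2k+2}m^k/N$. For every table and every $j$, the error of $\mathcal V_k$ is at most*
$$C\exp(-c\Gamma)+C\exp(-cm^{1/(4k)}).$$

**Proof.** We may assume that $m$ is large and $\Gamma\ge1$. Since $\Gamma\le N/m$, we then have $N\ge m$, and so $k\ge9$.

The entrywise product of a relevant column with any other column has independent entries of mean $0$ or $\pm\theta^2$. By (3), with probability at least $1-2N^2e^{-c\sqrt m}$, no such pair causes a discard. In that case the vote uses all relevant variables, together with the set $J$ of irrelevant variables that pass the test against all other irrelevant variables. The set $J$ depends only on the table and $j$. It therefore suffices to analyze the vote over these two fixed sets.

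Since $k+1$ is even, a relevant variable contributes
$$V_i=y(j)x_i(j)w_i=m^{-k/2}\xi_i(j)\sum_{|S|=k,\ j\notin S}\xi_i^S$$
toward the correct answer. These contributions are independent, with mean $\mu=\theta^{k+1}\binom mk m^{-k/2}$. Note that $K\mu\ge c\sqrt{\Gamma N}$ and $cN^{-1/2}\le\mu\le m^{-1/2}$.

By (4) and (6), $\mathbb EV_i^2\le C$. By (6), and (5) with $a=b=1$,
$$\mathbb P[|V_i|>\sqrt m]\le C\exp(-cm^{1/k}).$$
Replacing $V_i$ by zero on this event changes its mean by at most $\mu/4$, by Cauchy–Schwarz. Applying (3) to the truncated variables gives
$$\mathbb P\Big[\sum_iV_i\le K\mu/2\Big]\le2e^{-cK\mu^2}+CK\exp(-cm^{1/k}),$$
and $K\mu^2\ge c\Gamma$.

The irrelevant variables contribute $\pm\langle A,y^{\otimes k}\rangle/k!$, where $y$ is restricted to the training examples and $A$ is obtained from
$$A^\circ=\sum_{i\in J}x_i(j)\,\hat x_i^{\otimes k}$$
by zeroing the entries with a repeated index. The Gram matrix of $(\hat x_i^{\otimes\ell})_{i\in J}$ has norm at most $1+Nm^{-\ell/4}$. This is at most $2$ when $\ell\ge k/2$, and at most $2Nm^{-1/4}$ for every $\ell\ge1$. Hence $|A|\le|A^\circ|\le\sqrt{2N}$, and each flattening of $A^\circ$ has norm at most $2\sqrt N\,m^{-1/8}$.

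Zeroing the entries in which two specified indices agree at most doubles the norm of a flattening, because $\mathbf 1[t=t']=\mathbb E\,\eta_t\eta_{t'}$ for independent uniform signs $\eta_t$. So (5) applies with $a=\sqrt{2N}$ and $b=C\sqrt N\,m^{-1/8}$. The irrelevant contribution therefore reaches $K\mu/2$ in absolute value with probability at most $C\exp(-c\min\{\Gamma,m^{1/(4k)}\})$. Adding the failure probabilities completes the proof. ∎

**Corollary 2.** *Suppose that $N\le\gamma^{-a}$ for a constant $a$, and fix an odd $k>4a$. With $m=\lfloor1/(4\gamma^2)\rfloor$ examples and small enough $\gamma$, the vote $\mathcal V_k$ satisfies (1) for every table.*

For the parameters in Theorem 13 of Helmbold and Long (2012), $N=\gamma^{-2-o(1)}$ and $\gamma^2K^2/N$ tends to infinity more slowly than any power of $1/\gamma$. The first term of (1) then dominates. Their separation between inclusive and exclusive algorithms thus survives arbitrary dependence among the irrelevant variables.

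## 4. Learning with fewer examples

Theorem 1 uses a large degree, which weakens the signal when $\theta^2m$ is small. We now give an algorithm that can use any even degree. Define
$$\Gamma_d=\rho^2\theta^{2d}m^{d-1}\min\{N,m^d\}.$$

**Theorem 3.** *Fix an even $d\ge2$ and suppose that $\theta^2m\le1$. There is a polynomial-time algorithm that, given $\rho$ and $\theta$, has error at most $C\,\Gamma_d^{-1/2}$ for every table.*

We may assume that $\Gamma_d$ exceeds a large constant. Since $\Gamma_d\le\theta^{2d}m^{2d-1}\le m^{d-1}$, this gives $m\ge d$ and $\theta m\ge1$. Set
$$D=\binom nd,\qquad D'=\binom m{d-1},\qquad\delta=\Gamma_d^{-1/2},\qquad\Lambda=\frac{N+D}{\delta}.$$

Vectors and matrices below are indexed by the $d$-element subsets of $[n]$. For $x\in\mathbb C^n$, let $\phi(x)_S=x^S$ and $M(x)_{S,T}=x^{S\triangle T}$. Let $\tilde y$ be $y$ with its $j$th entry replaced by zero, and put $\psi=\phi(y)-\phi(\tilde y)$. Thus $\psi_S=y^S$ if $j\in S$, and $\psi_S=0$ otherwise. We have $|\psi|^2=D'$, and for any fixed real vector $a$,
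$$\mathbb E\big[\langle\psi,a\rangle^2\mid j,y(j)\big]=\sum_{S\ni j}a_S^2.\tag{9}$$

Define
$$W_x(v)=v+\phi(x)\Big(1-\frac{\langle\phi(x),v\rangle}\Lambda\Big),\qquad F(v)=\phi(\theta\tilde y)-\frac{M(\theta\tilde y)v}\Lambda.$$
The algorithm lists the columns in a uniformly random order $x_1,\dots,x_N$. Starting from $v_0=0$, it computes
$$v_t=W_{x_t}(v_{t-1})-\rho F(v_{t-1}).$$
It predicts the sign of $\sum_{S\ni j}y^{S\setminus\{j\}}(v_N)_S$. This does not use $y(j)$, and it is correct whenever $\langle\psi,v_N\rangle>0$.

The map $W_x$ is a Widrow–Hoff step, which prevents redundant columns from accumulating in any one direction. The term $\rho F$ removes, on average, the part of the relevant columns' effect that is determined by the training labels. This limits the influence of the labels on how the irrelevant columns are treated.

For the analysis, let $\chi_t$ indicate that $x_t$ is relevant, and define
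$$P_t=(1-\chi_t)\frac{\phi(x_t)\phi(x_t)^\top}\Lambda,\qquad\Delta(z)=M(zy)-M(z\tilde y),$$
$$G_t(z)=I-P_t-\chi_t\frac{\Delta(z)}\Lambda,\qquad B_t(z)=G_N(z)\cdots G_{t+1}(z).$$
Note that $0\preceq P_t\preceq I$. Since $d$ is even, a relevant column $x$ of either sign satisfies, given $y$ and $j$,
$$\mathbb EW_x(v)=v+F(v)+\theta^d\psi-\Delta(\theta)v/\Lambda.$$
On relevant steps, let $\zeta_t$ be the deviation of $W_{x_t}(v_{t-1})$ from this mean. On other steps let $\zeta_t=0$. Then
$$v_t=G_t(\theta)v_{t-1}+(1-\chi_t)\phi(x_t)+\chi_t\theta^d\psi+(\chi_t-\rho)F(v_{t-1})+\zeta_t.$$
Consequently $v_N=Z_1+Z_2+Z_3+Z_4$, where
$$Z_1=\sum_t(1-\chi_t)B_t(\theta)\phi(x_t),\qquad Z_2=\theta^d\sum_t\chi_tB_t(\theta)\psi,$$
$$Z_3=\sum_t(\chi_t-\rho)B_t(\theta)F(v_{t-1}),\qquad Z_4=\sum_tB_t(\theta)\zeta_t.$$
We will show that $\langle\psi,Z_2\rangle$ is close to $\sigma=K\theta^dD'$ and that the other three terms are small. The first lemma gives bounds that hold for every outcome.

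**Lemma 4.** *For complex $|z|\le2/\sqrt m$, we have $\|\Delta(z)\|\le C/\sqrt m$ and $\|B_t(z)\|\le C$. For every sign vector $x$, $|W_x(v)|^2\le|v|^2+\Lambda$. Finally, $|v_t|\le C\Lambda$ and $|F(v_t)|\le C$.*

**Proof.** The nonzero entries of $\Delta(z)$ lie in the block with rows $S\ni j$ and columns $T\not\ni j$, and in its transpose. The absolute row sums of this block are at most $\sum_l\binom dl m^l|z|^{2l}\le5^d$. Its column sums are at most $5^d/m$, because one element of $S\setminus T$ must be $j$. So $\|\Delta(z)\|\le5^d/\sqrt m$. Hence $\|G_t(z)\|\le1+C/\Lambda$, and $N\le\Lambda$ gives the bound on $B_t(z)$.

With $w=1-\langle\phi(x),v\rangle/\Lambda$, we have
$$|W_x(v)|^2-|v|^2=2\Lambda w(1-w)+Dw^2\le\Lambda(2w-w^2)\le\Lambda.$$

Row sums also give $\|M(\theta\tilde y)\|\le2^d$. Since $|\phi(\theta\tilde y)|\le1$, we get $|F(v)|\le1+2^d|v|/\Lambda$. Thus $a_t=\max\{|v_t|,\Lambda\}$ satisfies $a_t\le(1+2^d/\Lambda)a_{t-1}+2$, which proves the last two claims. ∎

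**Lemma 5.** $\|\langle\psi,Z_1\rangle\|_2\le C\big(\sqrt{\Lambda N/m}+\sqrt\delta\,\sigma\big).$

**Proof.** Let $u_0=0$ and $u_t=(I-P_t)u_{t-1}+(1-\chi_t)\phi(x_t)$. This process applies $W$ to the irrelevant columns alone. It is independent of $(y,j)$, and $|u_t|^2\le\Lambda N$ by Lemma 4. Subtracting its recursion from the one that generates $Z_1$ gives
$$Z_1=u_N-q(\theta),\qquad q(z)=\frac1\Lambda\sum_t\chi_tB_t(z)\Delta(z)u_{t-1}.$$
Averaging (9) over $j$ gives $\mathbb E\langle\psi,u_N\rangle^2\le d\Lambda N/n$.

Write $q(z)=\sum_{l\ge2}z^lq_l$. On the circle $|z|=2/\sqrt m$, Lemma 4 and $N/\Lambda\le\delta$ give $|q(z)|\le CK\sqrt{\delta/m}$. By Cauchy's estimate,
$$|q_l|\le CK\sqrt\delta\;2^{-l}m^{(l-1)/2}.\tag{10}$$

For $l\ge d$, we use $|\psi|\le m^{(d-1)/2}$ and $\theta\sqrt m\le1$ to obtain
$$\theta^l|\langle\psi,q_l\rangle|\le CK\sqrt\delta\;2^{-l}\theta^dm^{d-1}.$$

For $l<d$, condition on the order, $j$ and $y(j)$. Each nonzero entry of $\Delta(z)$ is a monomial in $zy$ that contains $zy(j)$, and each term of $q$ has at least one factor $\Delta(z)$. So $q_l=\sum_U y^Ua_U$ for fixed vectors $a_U$, where $U$ ranges over sets of at most $l-1$ training examples. There are at most $n^{l-1}$ such sets. By (9), Cauchy–Schwarz and Parseval's identity,
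$$\|\langle\psi,q_l\rangle\|_2\le\sum_U|a_U|\le n^{(l-1)/2}\|q_l\|_2.$$
Together with (10) and $\theta m\ge1$, this gives
$$\theta^l\|\langle\psi,q_l\rangle\|_2\le CK\sqrt\delta\,\theta^lm^{l-1}\le CK\sqrt\delta\,\theta^dm^{d-1}.$$
Summing over $l$ and using $D'\ge cm^{d-1}$ completes the proof. ∎

**Lemma 6.** $\|\langle\psi,Z_2\rangle-\sigma\|_2\le C\sqrt\delta\,\sigma.$

**Proof.** Replacing one factor at a time shows that $\|B_t(\theta)-B_t(0)\|\le CK/\Lambda\le C\delta$. Given the order, (7) and (9) imply
$$\mathbb E|B_t(0)\psi-\psi|^2\le\sum_l\mathbb E\langle\psi,P_l\psi\rangle\le ND'/\Lambda\le\delta D'.$$
Hence $\|\langle\psi,B_t(\theta)\psi\rangle-D'\|_2\le C\sqrt\delta\,D'$. Sum this over the $K$ relevant steps. ∎

**Lemma 7.** $\mathbb E|Z_3|^2\le CK$, *and so* $\mathbb E\langle\psi,Z_3\rangle^2\le CKD'$.

**Proof.** Fix $y$ and $j$, and reveal the variables and their columns one at a time. Let $\rho_t$ be the fraction of relevant variables among the $N-t+1$ that remain before step $t$. It has mean $\rho$ and variance at most $\rho/(N-t+1)$. Write $\chi_t-\rho=(\rho_t-\rho)+\eta_t$. By Lemma 4, the first summand contributes to $Z_3$ a vector of $L^2$ norm at most
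$$C\sum_t\sqrt{\rho/(N-t+1)}\le C\sqrt K.$$

The second summand contributes $h_N$, where $h_0=0$, $h_t=G_t(\theta)h_{t-1}+\eta_tf_t$ and $f_t=F(v_{t-1})$. For $0\preceq P\preceq I$ we have $|(I-P)h|^2\le|h|^2-|Ph|^2$, and therefore
$$|(I-P)h+\eta f|^2\le|h|^2+2\eta\langle h,f\rangle+2\eta^2|f|^2.$$
The vectors $h_{t-1}$ and $f_t$ are determined before step $t$, while $\eta_t$ has conditional mean zero and $\mathbb E\eta_t^2\le\rho$. Including the term $\chi_t\Delta(\theta)/\Lambda$ of $G_t(\theta)$, we obtain
$$\|h_t\|_2\le(1+C/\Lambda)\big(\|h_{t-1}\|_2^2+C\rho\big)^{1/2}.$$
Thus $\|h_N\|_2^2\le C\rho N=CK$. ∎

**Lemma 8.** $\mathbb E\langle\psi,Z_4\rangle^2\le CKD'.$

**Proof.** Condition on $y$, $j$ and the whole order. The vectors $a_t=B_t(\theta)^\top\psi$ are then fixed, with $|a_t|^2\le CD'$, and the $\langle a_t,\zeta_t\rangle$ are martingale differences. On a relevant step, $\langle a_t,\zeta_t\rangle$ is the centered version of
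$$\langle a_t,\phi(x_t)\rangle\,\big(1-\langle\phi(x_t),v_{t-1}\rangle/\Lambda\big).$$
The two factors are polynomials of degree at most $d$ in $x_t$. Under the uniform distribution their $L^2$ norms are $|a_t|$ and at most $C$. By (6), Cauchy–Schwarz and (4), the product has conditional second moment at most $CD'$. There are $K$ relevant steps. ∎

**Proof (of Theorem 3).** Since $D'=dD/n$, we have $KD'\le d\Lambda N/m$. Lemmas 5–8 and Chebyshev's inequality now bound the error by
$$\frac{\mathbb E(\langle\psi,v_N\rangle-\sigma)^2}{\sigma^2}\le C\delta+\frac{C(N+D)N}{\delta K^2\theta^{2d}m^{2d-1}}\le C\delta+\frac C{\delta\Gamma_d}\le C\,\Gamma_d^{-1/2}.$$
For fixed $d$, each update takes time polynomial in $m$. ∎

## 5. Lower bound

We use the irrelevant columns to mask the effect of the test label on all moments of degree at most $d$. Sampling noise then masks its effect on the higher moments. For use in Section 6, we construct a table with $L\ge n$ rows, of which any $n$ may serve as the examples.

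**Theorem 9.** *Fix an even $d\ge0$. Suppose that $\theta^2m\le1$ and $L\ge n$, and let*
$$\varepsilon^2=\rho+\rho^2N\theta^{2d+4}m^{d+1}+(\ln N)\sum_{k=2,4,\dots,d}\rho^2\theta^{2k}m^{k-1}L^k.$$
*There is a random choice of the relevant variables, their signs, and an $L$-row table with the following property. For any $n$ distinct rows used as the examples, every algorithm has average error at least $1/2-C\varepsilon$. When $d=0$, the table consists of independent fair signs.*

We may assume that $\varepsilon$ is below a small constant. In particular, $\rho$ is small and $N$ is large.

### 5.1 The table

Let $\kappa=1/(256\ln N)$. For each $S\subseteq[L]$ of even size between $2$ and $d$, draw an independent centered Gaussian $g_S$ with variance $\kappa L^{-|S|}$. Put $p_g(x)=\sum_Sg_Sx^S$, and let $p_g^\circ$ be $p_g$ clipped to $[-1/4,1/4]$. Then
$$Q_g=1+p_g^\circ-\mathbb E_xp_g^\circ(x)$$
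is a density on $\{\pm1\}^L$ with values in $[1/2,3/2]$.

Let $N_1=\lfloor N/2\rfloor$. Draw $N_1-K$ irrelevant columns independently from $Q_g$, and the other $N-N_1$ uniformly. Give the relevant variables independent uniform signs, and shuffle all $N$ variables.

Identify the rows in use with $[n]$. The marginal of $Q_g$ on these rows also takes values in $[1/2,3/2]$. Write it as
$$q_g(x)=1+\sum_{S\subseteq[n]}g_Sx^S+\Xi_g(x),$$
where $\Xi_g$ is the effect of clipping.

**Lemma 10.** *If $a$ is a fixed coefficient vector with $\sum_S|a_S|\le1/8$, then $\mathbb E_g\|\Xi_{g+a}\|_2^2\le N^{-2}$.*

**Proof.** Centering and taking marginals both contract $L^2$, so $\|\Xi_{g+a}\|_2\le\|p_{g+a}-p^\circ_{g+a}\|_2$. At each $x$, the difference on the right is at most $(|p_g(x)|-1/8)_+$ in absolute value. The variable $p_g(x)$ is a centered Gaussian with variance at most $\kappa\sum_{k\ge2}1/k!\le\kappa$. Integrating its tail gives
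$$\mathbb E_g(|p_g(x)|-1/8)_+^2\le4\kappa e^{-1/(128\kappa)}\le N^{-2}.\qquad∎$$

### 5.2 Hiding the test label

Given $y$, a relevant column with a random sign has density
$$R_y(x)=\sum_{|S|\text{ even}}\theta^{|S|}y^Sx^S.$$
Put $\pi=K/N_1\le3\rho\le1/2$ and $f_{g,y}=(1-\pi)q_g+\pi R_y$. Let $\mathcal D_y$ be the distribution of the matrix obtained by drawing $g$, drawing $N_1$ columns from $f_{g,y}$ and $N-N_1$ uniform columns, and shuffling. It differs from the actual data only in having a binomial number of relevant columns.

**Lemma 11.** *If $y'$ is obtained from $y$ by reversing entry $j$, then $\mathcal D_y$ and $\mathcal D_{y'}$ are within total variation distance $C\varepsilon$.*

**Proof.** For $S\subseteq[n]$ of even size at most $d$ with $j\in S$, set
$$a_S=\frac{2\pi}{1-\pi}\,\theta^{|S|}y^S.$$
Set all other $a_S$ to zero. At most $m^{k-1}$ of these sets have size $k$. Hence $\sum_S|a_S|\le C\varepsilon\le1/8$, and the laws of $g$ and $g+a$ are within total variation distance
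$$\Big(\sum_Sa_S^2L^{|S|}/\kappa\Big)^{1/2}\le C\varepsilon.$$
At this cost, we may use $g+a$ in place of $g$ when generating $\mathcal D_{y'}$.

The shift cancels the terms of low degree:
$$f_{g,y}-f_{g+a,y'}=2\pi\sum_{\substack{S\ni j,\ |S|>d\\|S|\text{ even}}}\theta^{|S|}y^Sx^S+(1-\pi)(\Xi_g-\Xi_{g+a}).$$
By Parseval's identity and Lemma 10, the expected squared $L^2$ norm of this difference is at most
$$C\rho^2\sum_{k\ge d+2}\frac{\theta^{2k}m^{k-1}}{(k-1)!}+\frac C{N^2}\le\frac{C\varepsilon^2}N.$$
Here we used $\theta^2m\le1$ and $1/N\le\rho$.

Both densities are at least $1/4$, so their relative entropy is at most four times their squared $L^2$ distance. By Pinsker's inequality, the expected total variation distance between their $N_1$-fold products is at most $C\varepsilon$. Adding uniform columns, shuffling and averaging over $g$ cannot increase it. ∎

**Proof (of Theorem 9).** Fix $g$ and $y$. Compare the actual matrix with one having $K'$ relevant columns and $N_1-K'$ columns from $q_g$. They differ in $t=|K-K'|$ columns, which come from $R_y$ in one matrix and from $q_g$ in the other. Both densities have $L^2$ norm at most $e$.

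Shuffle these $t$ columns with the $N-N_1$ uniform columns before mixing in the rest. Two applications of (8) show that the matrices are within distance $Ct/\sqrt N$. When $K'$ is binomial with parameters $N_1$ and $\pi$, we have $\mathbb Et\le\sqrt K$. So, given $y$, the actual data are within $C\sqrt\rho$ of $\mathcal D_y$.

By Lemma 11, reversing the test label therefore changes the distribution of the actual matrix by at most $C\varepsilon$. The test label is uniform given $j$ and the training labels, so every prediction is wrong with probability at least $1/2-C\varepsilon$. ∎

### 5.3 The critical exponent

**Theorem 12.** *Fix $r>0$, $s>-r$ and $\alpha\ge0$. As $\gamma\to0$, let*
$$N/K=\gamma^{-r+o(1)},\qquad\gamma^2K^2/N=\gamma^{-s+o(1)},\qquad m=\gamma^{-\alpha+o(1)},$$
*and define $\alpha^*$ by (2).*

- *If $\alpha>\alpha^*$, a polynomial-time algorithm that is given $K$ and $\gamma$ has error $o(1)$, uniformly over all tables.*
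- *If $\alpha<\alpha^*$, every algorithm has error at least $1/2-o(1)$ for some table and some choice of relevant variables and signs.*

The condition $s>-r$ says that $\gamma^2K$ grows polynomially, so that the vote of the relevant features is accurate.

**Proof.** Put
$$\alpha_d=2-\frac s{d-1},\qquad\alpha'_d=\frac{2d+2r}{2d-1}.$$
The two quantities whose minimum is $\Gamma_d$ satisfy
$$\rho^2N\theta^{2d}m^{d-1}=\gamma^{-(d-1)(\alpha-\alpha_d)+o(1)},\qquad\rho^2\theta^{2d}m^{2d-1}=\gamma^{-(2d-1)(\alpha-\alpha'_d)+o(1)}.\tag{11}$$
Letting $d\to\infty$ in (2) shows that $\alpha^*\le2$.

Suppose that $\alpha>\alpha^*$ and $\alpha^*<2$. Keeping a random subset of the training examples leaves the test index uniform among the retained rows. We may therefore assume that $\max\{\alpha_d,\alpha'_d\}<\alpha<2$ for some even $d$. Then $\Gamma_d\to\infty$, and Theorem 3 applies.

Suppose that $\alpha>2$. Select each variable or negated variable that agrees with at least a $1/2+\gamma/2$ fraction of the training labels. For an irrelevant variable the number of agreements is binomial with parameter $1/2$, whatever the table. By (3) and a union bound, the majority vote of the selected features has error at most $CNe^{-c\gamma^2m}+2e^{-c\gamma^2K}=o(1)$.

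Finally, suppose that $\alpha<\alpha^*$. Since $\alpha_k\to2$, there is a least even $d\ge0$ with $\alpha<\alpha_{d+2}$. For every even $k$ with $2\le k\le d$, we have $\alpha\ge\alpha_k$, so $\alpha<\alpha^*$ forces $\alpha<\alpha'_k$. By (11), Theorem 9 with $L=n$ has $\varepsilon\to0$. Some fixed choice of table, relevant variables and signs has error at least the average. ∎

For $s>0$, the sequence $\alpha_d$ is strictly increasing and $\alpha'_d$ is strictly decreasing. Given any even $d$ and any $r<d-1$, we can choose $s>0$ so that $\alpha_d=\alpha'_d$. Hence every even degree is the unique minimizer of (2) on some open set of parameters.

## 6. Variations on some assumptions

### 6.1 Identically distributed examples

Suppose first that the irrelevant variables are independent fair coins. When $\theta^2m\le1$, Chebyshev's inequality shows that $\mathcal V_1$, without its discarding step, has error at most $CN/(K^2\theta^4m)$. Theorem 9 with $d=0$ gives the matching lower bound. This recovers the exponent $2-s$, truncated to $[0,2]$, quoted in the introduction.

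Between this case and arbitrary tables lie the sources with i.i.d. examples and an arbitrary joint distribution on the irrelevant variables. All our upper bounds apply to these sources, and redundancy can still have a polynomial cost.

**Theorem 13.** *With the parameters of Theorem 12, suppose that*
$$\alpha<\inf_{d\in\{2,4,\dots\}}\max\left\{2-\frac s{d-1},\ \frac{2d+2r}{3d-1}\right\}.$$
*Then every algorithm has error at least $1/2-o(1)$ on some source with i.i.d. examples whose irrelevant part is independent of the label and the relevant part.*

**Proof.** Use the table of Theorem 9 with $L=\lceil n^2\ln(1/\gamma)\rceil$. Let each example take its irrelevant values from an independent uniformly random row. With probability $1-o(1)$ the $n$ rows are distinct, and Theorem 9 applies even if their indices are revealed. The $k$th term of its sum is now $\gamma^{2k+2r-(3k-1)\alpha+o(1)}$. Choosing $d$ as in the last paragraph of the proof of Theorem 12 gives $\varepsilon\to0$. ∎

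The exponent in Theorem 13 always exceeds $2/3$, including when one example would suffice under independence. It equals $\alpha^*$ when $s\le0$ or $2r+3s\le2$. We have not determined the exact exponent for i.i.d. examples in the remaining range.

### 6.2 Variables with different strengths

Suppose that the relevant variables have edges anywhere in $[\gamma,b\gamma]$ for a constant $b$. Theorem 1 and Corollary 2 remain true for the same vote, with constants that also depend on $b$. In the proof, the factor $e$ in (6) becomes $e^{b^2}$, the mean correlation of two relevant columns is at most $b^2/m$, and every $V_i$ has mean at least $\mu$. The algorithm of Section 4, in contrast, uses the common edge in its correction term.

## 7. Conclusions

Learning from many weak variables does not require the irrelevant ones to be independent, or even nearly so. With polynomially many variables, the condition $\gamma^2K^2/N\to\infty$ suffices for learning from $O(1/\gamma^2)$ examples whatever values the irrelevant variables take. Redundancy becomes costly only with smaller samples, where it can conceal the low-degree moments of the data. Formula (2) results from balancing this concealment against the sampling noise in the higher moments. Two questions remain: the exact exponent for i.i.d. examples, and whether (2) can be attained without knowing $K$ and $\gamma$.

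## Appendix A

### A.1 Proof of (7)

Let $h_i=a-(I-P_i)\cdots(I-P_1)a$, so that $h_0=0$ and $h_i=(I-P_i)h_{i-1}+P_ia$. In an eigenbasis of $P_i$, each coordinate of $h_i$ is a convex combination of the corresponding coordinates of $h_{i-1}$ and $a$. Hence
$$|h_i|^2\le\langle h_{i-1},(I-P_i)h_{i-1}\rangle+\langle a,P_ia\rangle\le|h_{i-1}|^2+\langle a,P_ia\rangle.$$
Summing over $i$ gives (7). ∎

### A.2 Proof of (8)

Let $\lambda\in[1,e^2]$ be the squared $L^2$ norm of the density. The likelihood ratio of the shuffled sample has second moment $\mathbb E\lambda^H$, where $H$ is the overlap of two independent uniform $t$-element subsets of $[t+\ell]$. We have
$$\mathbb E\lambda^H=\sum_i(\lambda-1)^i\,\mathbb E\binom Hi\le\sum_i(\lambda-1)^i\binom ti\Big(\frac t{t+\ell}\Big)^i\le\exp(e^2t^2/\ell).$$
The total variation distance is at most $\min\{1,(\mathbb E\lambda^H-1)^{1/2}\}\le Ct/\sqrt\ell$. ∎
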